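# Complexity analysis of total variation penalized regression with unimodal columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Bissantz, Dümbgen, Munk and Stratmann apply their generalized iteratively reweighted least squares (GIRLS) algorithm to fit a matrix by least squares, with an anisotropic total variation penalty and with every column unimodal. We ask whether this estimator can be computed efficiently. We prove that the problem is strongly NP-hard, even if each data column has at most two local maxima. For $N$ observations and penalty parameter $\lambda$, we give an algorithm which approximates the minimum within $\epsilon\lambda^2N$, in polynomial time for every fixed $\epsilon>0$. Unless P = NP, the error $\lambda^2N^{1-\eta}$ cannot be achieved in polynomial time for any fixed $\eta>0$. The algorithm combines dynamic programming with convex subproblems on narrow strips. In contrast, the error of GIRLS started at the unimodal least squares fit is not bounded by any multiple of $\lambda^2N$, already for $3\times2$ matrices.

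**AMS subject classification:** primary 62G08; secondary 65K05, 68Q17, 90C26

**Keywords:** unimodal regression, total variation, reweighted least squares, NP-hardness, approximation algorithm, dynamic programming

## 1 Introduction

Shape constraints and roughness penalties are two standard devices of nonparametric regression, and it is often desirable to combine them. For a data matrix $Y\in\mathbb R^{r\times n}$ with $N=rn$ entries and for $\lambda>0$, consider
$$F(m)=\tfrac12\|Y-m\|^2+\lambda\,\mathrm{TV}(m),\qquad \mathrm{TV}(m)=\sum_{a\sim b}|m_a-m_b|, \tag{1}$$
where the sum runs over all unordered pairs of horizontally or vertically adjacent cells. A vector $x\in\mathbb R^r$ is *unimodal with mode* $i$ if $x_1\le\dots\le x_i\ge\dots\ge x_r$. For $p\in\{1,\dots,r\}^n$ let $\mathcal C_p$ be the closed convex cone of matrices whose $j$-th column has mode $p_j$ for all $j$. The estimator in question minimizes $F$ over
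$$\mathcal U:=\bigcup_p\mathcal C_p .$$
We write $F^*$ for the minimum and $\Omega:=\max Y-\min Y$ for the range of the data.

Up to a factor two in $\lambda$, this is Example 2 of Bissantz, Dümbgen, Munk & Stratmann (2009). They replace the penalty by a sequence of separable quadratic functionals, so that each step of their GIRLS algorithm consists of one weighted unimodal regression per column. Their convergence theorem assumes a convex constraint set. It covers each cone $\mathcal C_p$, but not $\mathcal U$ when $r\ge3$.

At first sight this lack of convexity looks harmless. Without the penalty, the problem is solved in linear time (Stout 2008). For fixed $p$ it is a convex quadratic program, which can be solved exactly in polynomial time for rational input (Kozlov, Tarasov & Khachiyan 1980). Finally, the modes are arranged along a chain, which suggests dynamic programming. So one may ask whether some algorithm finds the right modes efficiently.

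We show that this is impossible unless P = NP, and we determine the best additive error attainable in polynomial time up to a factor $N^{\eta}$, for arbitrarily small $\eta>0$:

* For fixed $\epsilon>0$, the error $\epsilon N\min(\lambda,\Omega)^2$ is attainable (Theorem 1 and Corollary 1).
* For fixed $\eta>0$, the error $\lambda^2N^{1-\eta}$ is not attainable unless P = NP, and neither is the approximation ratio $1+N^{-\eta}$ (Theorem 2).

Both statements rest on the same fact. A constant piece of the fit which extends over $k$ columns couples the columns at its two ends with strength of order $\lambda^2/k$ per row. This is weak enough to be truncated at a small cost, and strong enough to encode the independent set problem.

The positive result is obtained with the following **strip algorithm**, which has integer parameters $k,L\ge1$.

PRELIMINARY STEP: Merge the columns into consecutive groups of $L$, each of which will receive a common fit. Divide the groups into consecutive strips of $k$.

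STEP 1: For every strip, every pair of adjacent strips and every choice of their modes, minimize $F$ on that part of the matrix.

STEP 2: Add the minima of the pairs and subtract those of the interior strips. Minimize this sum over all modes by dynamic programming.

OUTPUT: The minimizer of $F$ for the selected modes, with a common fit in each group.

To our knowledge, neither a hardness result nor an approximation guarantee was known for (1) on $\mathcal U$. Total variation denoising alone is solvable by network flows (Hochbaum 2001). Risk bounds for the two ingredients are given by Hütter & Rigollet (2016) and Chatterjee & Lafferty (2019). The closest hardness results concern non-convex penalties (Boykov, Veksler & Zabih 2001, Alexeev & Ward 2010) and decompositions into unimodal summands on graphs (Assif & Baryshnikov 2025). In our problem the functional is strongly convex, and each column on its own is easy.

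We borrow several ideas. The encoding of independent sets by a spin system in an external field goes back to Barahona (1982). Approximation by strips is in the spirit of Baker (1994), and the sum in Step 2 has the form of Kikuchi's (1951) cluster approximation. The trigonometric cut-off in Lemma 1 resembles the localization formula for Schrödinger operators (Simon 1983).

Section 2 gives a small example in which GIRLS selects the wrong modes. The strip algorithm is analyzed in Section 3, and Section 4 contains the hardness proof. Section 5 treats some variants and states what remains open.

## 2 Unimodal regression with the GIRLS algorithm

Let $h_\delta(z)=(z^2+\delta)^{1/2}$, and let $F_\delta\ge F$ be the functional (1) with $h_\delta$ in place of the absolute value. The quadratic approximation of Bissantz et al. at a base point $f$ is
$$G_\delta(f,m)=\tfrac12\|Y-m\|^2+\lambda\sum_{a\sim b}\Big(h_\delta(f_a-f_b)+\frac{Q_{ab}(f,m)-(f_a-f_b)^2}{2h_\delta(f_a-f_b)}\Big),$$
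where $Q_{ab}(f,m)=2(m_a-\bar f)^2+2(m_b-\bar f)^2$ and $\bar f=(f_a+f_b)/2$. One has $Q_{ab}(f,m)\ge(m_a-m_b)^2$ with equality for $m=f$. Thus $G_\delta(f,\cdot)\ge F_\delta$ with equality at $f$, and each summand is at least
$$(m_a-m_b)^2/\big(2h_\delta(f_a-f_b)\big). \tag{2}$$
The GIRLS iteration takes for $m^{(l+1)}$ a minimizer of $G_{\delta_l}(m^{(l)},\cdot)$ over $\mathcal U$.

**Proposition 1.** *Let $\lambda=1$, and let $Y$ have the two columns $(H+1,-H,H)^\top$ and $(H,-H,H+1)^\top$. Let $m^{(0)}$ be the least squares fit in $\mathcal U$, and let $1\ge\delta_0\ge\delta_1\ge\dots>0$. Then, as $H\to\infty$,*
$$F(m^{(l)})\ge F^*+H-O(\sqrt H),$$
*uniformly in $l$ and in the sequence $(\delta_l)$.*

*Proof.* The unimodal vectors in $\mathbb R^3$ form the union of the half-spaces $\{x_2\ge x_3\}$ and $\{x_1\le x_2\}$. The projections of either data column onto them lie within distance one of $A=(H,0,0)^\top$ and $B=(0,0,H)^\top$, respectively. Each projection costs at least $H^2$ in the first term of (1). The columns of $m^{(0)}$ are $(H+1,0,0)^\top$ and $(0,0,H+1)^\top$.

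Since $F_\delta$ increases with $\delta$, induction gives
$$F(m^{(l+1)})\le G_{\delta_l}(m^{(l)},m^{(l+1)})\le F_1(m^{(0)})\le2H^2+4H+11. \tag{3}$$
By the Pythagorean inequality for projections, each column of each iterate lies within $O(\sqrt H)$ of $A$ or of $B$. Suppose that a column passes from one of these neighborhoods to the other. Then the difference of two adjacent entries grows from $O(\sqrt H)$ to $H-O(\sqrt H)$. Hence (2) is at least a constant times $H^{3/2}$, which contradicts (3) for large $H$.

So the first column stays near $A$ and the second near $B$, whence $F(m^{(l)})\ge2H^2+4H-O(\sqrt H)$. The matrix with both columns equal to $A$ has the value $2H^2+3H+1$. $\square$

## 3 The strip algorithm

### 3.1 Main theorem and error analysis

**Theorem 1.** (Error of the strip algorithm).

*For all integers $k,L\ge1$, the strip algorithm solves $O(nr^{2k})$ convex quadratic programs and returns a matrix $\hat m\in\mathcal U$ with*
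$$F(\hat m)\le\Big(1+\frac{(L-1)\Omega}{\lambda}\Big)F^*+\frac{2\pi^2\lambda^2N}{(kL)^2}. \tag{4}$$

For $L=1$ the error is thus at most $2\pi^2\lambda^2N/k^2$, whatever the data are. The proof depends on a locality property of strongly convex chains.

Let $\psi_1,\psi_2,\dots$ be finite convex functions on nonempty closed convex subsets of $\mathbb R^r$, each of them strongly convex. For an interval $I$ of indices put
$$\Phi_I(x):=\sum_{j\in I}\psi_j(x_j)+\lambda\sum_{j,j+1\in I}\|x_{j+1}-x_j\|_1,\qquad V_I:=\min\Phi_I .$$

**Lemma 1.** *Let $A,B,C$ be consecutive intervals with $|B|=k$. Suppose that $\psi_j-L\|\cdot\|^2/2$ is convex for $j\in B$. Then*
$$\big|V_{A\cup B\cup C}+V_B-V_{A\cup B}-V_{B\cup C}\big|\le\frac{\pi^2\lambda^2r}{Lk}.$$

*Proof.* Let $B=\{1,\dots,k\}$. For convex functions $\varphi,\chi$ on $\mathbb R^r$ which are $\lambda$-Lipschitz with respect to $\|\cdot\|_1$, put
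$$V(\varphi,\chi):=\min_x\big(\varphi(x_1)+\Phi_B(x)+\chi(x_k)\big).$$
Minimizing over the variables in $A$ produces such a function $\varphi$, and minimizing over those in $C$ produces such a function $\chi$. The four minima in the lemma are then $V(\varphi,\chi)$, $V(0,0)$, $V(\varphi,0)$ and $V(0,\chi)$. Hence it suffices to show, for any four functions of this type, that
$$V(\varphi,\chi')+V(\varphi',\chi)\le V(\varphi,\chi)+V(\varphi',\chi')+\frac{\pi^2\lambda^2r}{Lk}. \tag{5}$$

Let $x$ and $y$ attain $V(\varphi,\chi)$ and $V(\varphi',\chi')$, and let $u_j=y_j-x_j$. Define
$$\tau_j=\sin^2\frac{j\pi}{2k},\qquad\theta_j=\sin^2\frac{(2j-1)\pi}{4k},$$
so that $\tau_0=0$, $\tau_k=1$ and $\tau_{j-1}<\theta_j<\tau_j$. As competitors for the two minima on the left of (5) we use
$$z_j=x_j+\theta_ju_j\qquad\text{and}\qquad z_j'=y_j-\theta_ju_j .$$
Both are feasible, and strong convexity gives
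$$\psi_j(z_j)+\psi_j(z_j')\le\psi_j(x_j)+\psi_j(y_j)-L\theta_j(1-\theta_j)\|u_j\|^2 .$$
Moreover,
$$z_{j+1}-z_j=(1-\tau_j)(x_{j+1}-x_j)+\tau_j(y_{j+1}-y_j)+(\tau_j-\theta_j)u_j+(\theta_{j+1}-\tau_j)u_{j+1},$$
and the same identity holds for $z'$ with $x$ and $y$ interchanged. At the two ends,
$$\varphi(z_1)\le\varphi(x_1)+\lambda\theta_1\|u_1\|_1,\qquad\chi'(z_k)\le\chi'(y_k)+\lambda(1-\theta_k)\|u_k\|_1,$$
and likewise for $z'$.

Adding up, the total cost of $z$ and $z'$ exceeds that of $x$ and $y$ by at most
$$\sum_{j=1}^k\Big(2\lambda(\tau_j-\tau_{j-1})\|u_j\|_1-L\theta_j(1-\theta_j)\|u_j\|^2\Big)\le\frac{\lambda^2r}{L}\sum_{j=1}^k\frac{(\tau_j-\tau_{j-1})^2}{\theta_j(1-\theta_j)}.$$
Here we used $\|u_j\|_1\le\sqrt r\|u_j\|$ and maximized over $\|u_j\|$. Finally,
$$\tau_j-\tau_{j-1}=\sin\frac{\pi}{2k}\,\sin\frac{(2j-1)\pi}{2k},\qquad\theta_j(1-\theta_j)=\frac14\sin^2\frac{(2j-1)\pi}{2k}.$$
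So the last sum equals $4k\sin^2(\pi/(2k))\le\pi^2/k$, which proves (5). $\square$

*Proof of Theorem 1.* We first bound the cost of merging columns. Let $m^*$ minimize $F$ over $\mathcal U$. Its entries lie in $[\min Y,\max Y]$, because truncation to this interval preserves unimodality and would otherwise decrease $F$.

In each group, replace all columns of $m^*$ by the one with the smallest vertical variation. This increases neither the vertical nor the horizontal part of $\mathrm{TV}$. At most $L-1$ columns of a group are changed, each in $\ell^1$ norm by at most the horizontal variation within the group. The function $z\mapsto(Y_a-z)^2/2$ is $\Omega$-Lipschitz on the range of the data. Hence the minimum $F_L^*$ over matrices in $\mathcal U$ with a common fit in each group satisfies
$$F_L^*\le F^*+(L-1)\Omega\,\mathrm{TV}(m^*)\le\big(1+(L-1)\Omega/\lambda\big)F^*. \tag{6}$$

Now assign a mode $p_j$ to each group $j$. For $x\in\mathbb R^r$ with mode $p_j$, let $\psi_j(x)$ be the least squares term plus $\lambda$ times the vertical variation, summed over the columns of the group. For a full group, $\psi_j-L\|\cdot\|^2/2$ is convex. Write $V_I(p)$ for the resulting minima and $V(p)$ for the minimum on the whole matrix. Then $F_L^*=\min_pV(p)$.

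Let $I_1,\dots,I_q$ be the strips, where $q=\lceil n/(kL)\rceil$. Only the last strip and its last group can be incomplete. Step 2 minimizes
$$W(p):=\sum_{s=1}^{q-1}V_{I_s\cup I_{s+1}}(p)-\sum_{s=2}^{q-1}V_{I_s}(p),$$
with $W:=V$ if $q=1$. For $s=2,\dots,q-1$, apply Lemma 1 to $A=I_1\cup\dots\cup I_{s-1}$, $B=I_s$ and $C=I_{s+1}$. The sum over $s$ telescopes, and for every $p$,
$$|V(p)-W(p)|\le(q-2)_+\frac{\pi^2\lambda^2r}{Lk}\le\frac{\pi^2\lambda^2N}{(kL)^2}. \tag{7}$$
Thus a minimizer $\hat p$ of $W$ satisfies $V(\hat p)\le F_L^*+2\pi^2\lambda^2N/(kL)^2$. Together with (6) this yields (4).

Each term of $W$ depends only on the modes of two adjacent strips, and so has at most $r^{2k}$ values. Hence $W$ can be minimized by the recursion in Table 1. $\square$

### 3.2 Pseudocode and choice of $k$ and $L$

```
Algorithm  m ← STRIP(Y, λ, k, L)                      [q ≥ 2]
  D_1(P) ← 0 for all mode vectors P of I_1
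  for s = 1, ..., q−1 and all mode vectors P' of I_{s+1} do
     D_{s+1}(P') ← min over P of
          D_s(P) + V_{I_s ∪ I_{s+1}}(P,P') − 1{s>1} V_{I_s}(P)
  end for
  p ← modes obtained by tracing back from a minimizer of D_q
  m ← minimizer of F with modes p and a common fit in each group
```

Table 1: The strip algorithm. For $q=1$ all modes are enumerated.

**Corollary 1.** *For every fixed $\epsilon\in(0,1]$ and rational $Y$ and $\lambda$, one can find in polynomial time a matrix $\hat m\in\mathcal U$ with*
$$F(\hat m)\le F^*+\epsilon N\min(\lambda,\Omega)^2 .$$

*Proof.* The case $\Omega=0$ is trivial. If $\lambda\le\Omega$, take $L=1$ and $k=\lceil\pi\sqrt{2/\epsilon}\,\rceil$. Otherwise take $L=\lceil\epsilon\lambda/\Omega\rceil$ and $k=\lceil5\epsilon^{-3/2}\rceil$. A constant matrix shows that $F^*\le N\Omega^2/8$. So the error in (4) is at most $(1/8+2\pi^2/25)\,\epsilon N\Omega^2\le\epsilon N\Omega^2$. $\square$

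All subproblems have fixed modes and hence convex constraints, so the convergence theory of Bissantz et al. applies to them. For $L=1$, inequality (7) also yields the computable lower bound $F^*\ge\min_pW(p)-\pi^2\lambda^2N/k^2$. It can be used to check the output of any other method.

## 4 Hardness

### 4.1 Main theorem and construction

**Theorem 2.** (Hardness of approximation).

*Let $\eta\in(0,1)$ be fixed. Unless P = NP, no polynomial time algorithm returns for every input a matrix $\hat m\in\mathcal U$ with*
$$F(\hat m)\le F^*+N^{-\eta}\big(F^*+\lambda^2N\big). \tag{8}$$
*This remains true for inputs with all of the following properties:*

*(i) $\lambda$ and the entries of $Y$ are integers bounded by a fixed polynomial in $N$, and $\lambda\le\Omega$;*

*(ii) each column of $Y$ has at most two local maxima;*

*(iii) some minimizer has all its modes in the five central rows.*

*In particular, minimizing $F$ over $\mathcal U$ is strongly NP-hard.*

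The construction uses the following computation.

**Lemma 2.** *For $f,f'\in[-1,1]$, $y\in\mathbb R$ and an integer $w\ge1$,*
$$\min_{z\in\mathbb R^w}\Big(\frac12\sum_{l=1}^w(z_l-y)^2+\sum_{l=1}^{w-1}|z_{l+1}-z_l|-fz_1-f'z_w\Big)=-(f+f')y-\frac{(f+f')^2}{2w}.$$

*Proof.* The mean $\bar z$ lies between the smallest and the largest entry of $z$. Hence the second sum is at least $|z_1-\bar z|+|z_w-\bar z|$. So replacing all entries by $\bar z$ does not increase the functional, and it remains to minimize over constants. $\square$

**Remark 1.** Lemma 1 is sharp up to the factor $\pi^2$. Let $L=1$, let the data vanish on $B$, and let $A$ and $C$ be single columns with large constant data. By Lemma 2, the combination of minima in Lemma 1 equals $-\lambda^2r/k$.

A *two-page graph* $\Gamma$ has vertices $1,\dots,\nu$ and an edge set split into two pages $E^-$ and $E^+$. No page may contain edges $\{u,v\}$ and $\{u',v'\}$ with $u<u'<v<v'$. Computing the independence number $\alpha(\Gamma)$ is NP-hard for planar graphs of maximum degree three (Garey & Johnson 1977). Every planar graph of maximum degree at most four can be arranged as a two-page graph in quadratic time (Bekos, Gronemann & Raftopoulou 2016). Hence computing $\alpha(\Gamma)$ is NP-hard for two-page graphs.

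Given such a graph, let $\ell\ge1$ be an integer with $|v-u|\le\ell$ for all edges. We take $\lambda=1$, $n=6\nu-2$ and $r=2\ell+9$, and index the rows by $i=-\ell-4,\dots,\ell+4$. The letter $s$ denotes a sign $\pm1$.

**Wires.** Vertex $v$ owns the two *switch columns* $v_1=6v-5$ and $v_2=6v-2$. The *wire* of $v$ consists of the two cells between them in row $0$. The wire of an edge $e=\{u,v\}\in E^s$ with $u<v$ consists of the cells in row $s(3+v-u)$ strictly between the columns $u_2$ and $v_1$. Its length $w_e$ satisfies $2\le w_e\le6\ell$.

A wire *ends at* the two switch columns enclosing it and *passes* those in between. Two edges of equal length in the same page do not overlap, so all wires are disjoint.

**Switches.** For a switch column $c$, let $d_c^s$ be the largest $|i|$ among the rows of the wires of page $s$ which end at $c$. Put $d_c^s=3$ if there is none. The *switch* of column $c$ consists of its cells in the rows $-d_c^-,\dots,d_c^+$.

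If a wire of page $s$ passes $c$, its edge is longer than every edge of page $s$ whose wire ends at $c$. So it lies in a row with $|i|>d_c^s$. Thus no wire meets a switch, and the cell beyond each end of a wire belongs to a switch.

The *notch* of the switch is its cell in row $\gamma_c$, where $\gamma_{v_1}=1$ and $\gamma_{v_2}=-1$. The cells of the switch with $i<\gamma_c$ form the *arm* $A_c^-$, and those with $i>\gamma_c$ form the arm $A_c^+$. Each arm has at least two cells.

**Data.** Let $H=C_0r^2$, where $C_0$ is a sufficiently large absolute constant divisible by $8$. The constants in the $O$-terms below are absolute and do not depend on $C_0$. Each switch has a parameter $t_c\in[-H/8,H/8]$, to be chosen later.

Outside the switches we put
$$Y_{ij}=-40|i|\quad\text{on wires},\qquad Y_{ij}=-40|i|+10(-1)^j\quad\text{elsewhere}.$$
Each notch receives the value $-H$. The values on $A_c^s$, read from its outer end towards the notch, are
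$$40,\ 80,\ \dots,\ 40(|A_c^s|-2),\quad S_c^s-(H/4+st_c),\quad S_c^s+(H/4+st_c).$$
Here $S_c^s$ is determined by requiring that the mean of $Y$ over $A_c^s$ together with the notch equals
$$y_c^s:=-40d_c^s-20 .$$
Then $S_c^s$ is an integer which does not depend on $t_c$, and $S_c^s=H/2+O(r^2)$. For large $C_0$, the values on each arm are at least $40$ and increase towards the notch in steps of at least $40$. Moreover, $|Y_{ij}|\le H$ everywhere.

### 4.2 Reduction to a binary problem

A *state* $\sigma$ assigns a sign $\sigma_c$ to each switch column. Let $\mathcal K_\sigma$ be the convex cone of matrices such that each switch column $c$ is

* non-decreasing on the rows $i\le\gamma_c$ if $\sigma_c=1$,
* non-increasing on the rows $i\ge\gamma_c$ if $\sigma_c=-1$.

Then $\mathcal U\subset\bigcup_\sigma\mathcal K_\sigma$. Let $m^\sigma$ be the minimizer of $F$ over $\mathcal K_\sigma$. We encode a state by the binary variables
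$$x_v=(1+\sigma_{v_2})/2,\qquad x_v'=(1-\sigma_{v_1})/2 .$$

**Lemma 3.** *(a) Each $m^\sigma$ lies in $\mathcal U$ and has its modes in the rows $-2,0,2$. In particular, $F^*=\min_\sigma F(m^\sigma)$.*

*(b) With a constant $K$ not depending on $\sigma$,*
$$F(m^\sigma)=K+\sum_v(x_v-x_v')^2+\sum_{e=\{u<v\}}\frac4{w_e}\,x_ux_v'+\sum_v\big(\theta_{v_2}x_v+\theta_{v_1}x_v'\big). \tag{9}$$
*Here $\theta_c=\theta_c^0+\kappa_ct_c$, where $\theta_c^0$ and $\kappa_c$ depend neither on $\sigma$ nor on the parameters, and*
$$\theta_c^0=O(r^2H),\qquad\big||\kappa_c|-H\big|\le16 .$$
*For rational parameters, all these numbers can be computed in polynomial time.*

*Proof.* The *pool* of column $c$ is the arm $A_c^{-\sigma_c}$ together with the notch. Let $Y^\sigma$ arise from $Y$ by replacing the data on each pool with their mean $y_c^{-\sigma_c}$. Call two adjacent cells a *free pair* if they lie neither in a common wire nor in a common pool. Then
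$$|Y_a^\sigma-Y_b^\sigma|\ge10\qquad\text{for every free pair } a\sim b. \tag{10}$$
Indeed, a pool lies at least $10$ above the cell beyond its outer end, and at least $10$ below all its other neighbors. The other arm lies at least $30$ above its horizontal neighbors and above the cell beyond its outer end. Outside the switches, vertical neighbors differ by at least $30$, and horizontal free pairs by $20$.

The columns of $Y^\sigma$ are unimodal. The mode is in row $\gamma_c+\sigma_c$ for a switch column $c$, and in row $0$ otherwise.

Let $\|Z-Y\|_\infty\le4$. We claim that the projection of $Z$ onto $\mathcal K_\sigma$ is obtained by averaging $Z$ over each pool. By (10), the averaged matrix belongs to $\mathcal K_\sigma$. All values of $Z$ on a pooled arm exceed the mean over the pool. So the partial sums of the residuals, taken from the outer end of the pool, are nonnegative, and the full sum is zero. This is the optimality criterion for monotone least squares regression (Robertson, Wright & Dykstra 1988), and the claim follows.

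By its optimality condition, $m^\sigma$ is the projection of $Y-g$ onto $\mathcal K_\sigma$ for some subgradient $g$ of $\mathrm{TV}$. Each cell has at most four neighbors, so $\|g\|_\infty\le4$. Hence $m^\sigma$ is constant on each pool, and $\|m^\sigma-Y^\sigma\|_\infty\le4$. By (10), every free pair is strictly ordered in $m^\sigma$ in the same way as in $Y^\sigma$. This proves (a).

For (b), put $g_a:=\sum_b\operatorname{sign}(Y_a^\sigma-Y_b^\sigma)$, summing over the free pairs containing $a$. These numbers do not depend on the parameters $t_c$. Consider the linear space of matrices which are constant on each pool. Near $m^\sigma$, this space is contained in $\mathcal K_\sigma$, and on it $F$ agrees with the convex functional
$$\tilde F(m)=\sum_a\Big(\tfrac12(Y_a-m_a)^2+g_am_a\Big)+\sum_{a\sim b\text{ in a wire}}|m_a-m_b| .$$
Therefore $F(m^\sigma)$ is the minimum of $\tilde F$ over the whole space. This minimum splits into contributions of single cells, pools and wires.

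*Single cells.* A cell outside the pools and wires contributes $g_aY_a-g_a^2/2$. Switch columns are three apart, so this depends on at most one $\sigma_c$, namely that of the nearest switch column. The cells belonging to a given $c$ contribute $O(rH)$ in total. For either value of $\sigma_c$, this total is affine in $t_c$ with slope at most $8$ in absolute value.

*Pools.* Let $P$ be the pool containing $A_c^s$, and let $g_P=\sum_{a\in P}g_a$. It contributes
$$\frac12\sum_{a\in P}(Y_a-y_c^s)^2+g_Py_c^s-\frac{g_P^2}{2|P|}=\frac34H^2+\Big(\frac H4+st_c\Big)^2+O(r^2H),$$
where the last term does not depend on $t_c$. So the contributions for $s=1$ and $s=-1$ differ by $Ht_c+O(r^2H)$.

*Wires.* The vertical pairs give the same value to $g_a$ at all cells of a wire, independently of $\sigma$. This value is $0$ for an edge and $2$ for a vertex, and it only shifts the common datum of the wire. An end cell $a$ next to the arm $A_c^s$ has the additional term $-s\sigma_cm_a$, since this arm lies above the wire exactly when $\sigma_c=s$.

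Thus Lemma 2 applies with $f,f'\in\{-1,1\}$. The wire contributes a constant, a term of size $O(r)$ for each of its two switches, and the interaction $-ff'/w$.

Both ends of the wire of an edge $\{u<v\}\in E^s$ adjoin arms with the same sign $s$. Its interaction is therefore
$$-\frac{\sigma_{u_2}\sigma_{v_1}}{w_e}=\frac{4x_ux_v'-2x_u-2x_v'+1}{w_e}.$$
The wire of a vertex $v$ adjoins $A_{v_1}^-$ and $A_{v_2}^+$, by the choice of the notches. Its interaction is
$$\tfrac12\sigma_{v_1}\sigma_{v_2}=(x_v-x_v')^2-\tfrac12 .$$
At most $2r$ wires end at any column. Collecting the terms which depend on a single $\sigma_c$ gives (9) with the stated bounds. All contributions are explicit, so they can be computed in polynomial time. $\square$

*Proof of Theorem 2.* Let $\omega=1/(2\ell)$. By Lemma 3(b), the equations
$$\theta_{v_2}=-\omega,\qquad\theta_{v_1}=0$$
have solutions $t_c=O(r^2)$. For large $C_0$ these lie in $[-H/8,H/8]$. Round them to multiples of $1/Q$, where $Q=16\ell\nu H$. This changes each of the $2\nu$ numbers $\theta_c$ by at most $H/Q$. Hence $F(m^\sigma)-K$ differs by at most $\omega/4$ from
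$$J(x,x'):=\sum_v(x_v-x_v')^2+\sum_{e=\{u<v\}}\frac4{w_e}\,x_ux_v'-\omega\sum_vx_v .$$

We claim that $\min J=-\omega\,\alpha(\Gamma)$. This value is attained when $x=x'$ is the indicator of a maximum independent set. Conversely, for any $x,x'$ let $S=\{v:x_v=x_v'=1\}$, and let $e(S)$ be the number of edges within $S$. Since $\omega\le1$ and $\omega\le4/w_e$, we have $J(x,x')\ge-\omega(|S|-e(S))$. Deleting one endpoint of each edge within $S$ shows that $|S|-e(S)\le\alpha(\Gamma)$. This proves the claim, and therefore
$$\big|F^*-K+\omega\,\alpha(\Gamma)\big|\le\omega/4 . \tag{11}$$

Now let $\Gamma_0$ be a two-page graph with $\nu_0$ vertices. Let $\Gamma$ consist of $T$ copies of $\Gamma_0$ placed one after another, and take $\ell=\nu_0$. Then $r$ and $H$ do not depend on $T$. Moreover,
$$\alpha(\Gamma)=T\alpha(\Gamma_0),\qquad T\le N\le6r\nu_0T,\qquad F^*\le F(0)\le NH^2/2 .$$
So the error allowed in (8) is at most $6r\nu_0H^2T^{1-\eta}$.

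Choose $T$ with $T^\eta>24r\nu_0^2H^2$, which is possible with $T$ polynomial in $\nu_0$. The allowed error is then less than $\omega T/2$. By (11), any $\hat m\in\mathcal U$ satisfying (8) has
$$\alpha(\Gamma_0)-\frac34<\frac{K-F(\hat m)}{\omega T}\le\alpha(\Gamma_0)+\frac14 ,$$
which determines $\alpha(\Gamma_0)$.

Finally, multiply $Y$ and $\lambda$ by $Q$. This leaves the form of (8) unchanged and yields integers of size at most $QH=O(N^5)$, so (i) holds. Property (ii) holds by construction, and (iii) is Lemma 3(a). $\square$

## 5 Related regression problems

**Prior information on the modes.** Suppose that each mode is confined to a given set of at most $b$ rows. With $L=1$, the strip algorithm then solves only $O(nb^{2k})$ programs. For fixed $b$ one may take $k$ of order $\log N$, which gives the error $O(\lambda^2N/\log^2N)$ in polynomial time. Theorem 2 persists for $b=2$, since the matrices $m^\sigma$ use at most two modes per column.

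**Huber's loss.** Replace $z^2/2$ in (1) by Huber's loss with a fixed threshold $\gamma$. Minimizers still take their values in the range of the data, so the two problems coincide whenever $\Omega\le\gamma$. After a common rescaling of $Y$ and $\lambda$, the reduction shows that this problem is NP-hard as well, if $\lambda$ is part of the input.

**Rough data.** Let $\rho=c\min(\lambda,\Omega)$ for a fixed $c\in(0,1]$. Suppose that there are $cN$ disjoint adjacent pairs with $|Y_a-Y_b|\ge\rho$. For any $m$, each such pair has either $|m_a-m_b|\ge\rho/2$ or residuals differing by at least $\rho/2$. So it contributes at least $\rho^2/16$ to $F(m)$. Hence $F^*\ge c^3N\min(\lambda,\Omega)^2/16$. For such data, Corollary 1 gives the approximation ratio $1+\epsilon$ in polynomial time for every fixed $\epsilon>0$.

We do not know whether this ratio can be achieved for all data. Our hardness proof also does not cover the quantile loss.

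## References

[1] B. Alexeev and R. Ward, *On the complexity of Mumford-Shah type regularization, viewed as a relaxed sparsity constraint*, arXiv:1001.2952, 2010.

[2] M. Assif P K and Y. Baryshnikov, *Minimal unimodal decomposition is NP-hard on graphs*, arXiv:2510.05944, 2025.

[3] B. S. Baker, *Approximation algorithms for NP-complete problems on planar graphs*, J. ACM, 41(1994), pp. 153–180.

[4] F. Barahona, *On the computational complexity of Ising spin glass models*, J. Phys. A, 15(1982), pp. 3241–3253.

[5] M. A. Bekos, M. Gronemann, and C. N. Raftopoulou, *Two-page book embeddings of 4-planar graphs*, Algorithmica, 75(2016), pp. 158–185.

[6] N. Bissantz, L. Dümbgen, A. Munk, and B. Stratmann, *Convergence analysis of generalized iteratively reweighted least squares algorithms on convex function spaces*, SIAM J. Optim., 19(2009), pp. 1828–1845.

[7] Y. Boykov, O. Veksler, and R. Zabih, *Fast approximate energy minimization via graph cuts*, IEEE Trans. Pattern Anal. Mach. Intell., 23(2001), pp. 1222–1239.

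[8] S. Chatterjee and J. Lafferty, *Adaptive risk bounds in unimodal regression*, Bernoulli, 25(2019), pp. 1–25.

[9] M. R. Garey and D. S. Johnson, *The rectilinear Steiner tree problem is NP-complete*, SIAM J. Appl. Math., 32(1977), pp. 826–834.

[10] D. S. Hochbaum, *An efficient algorithm for image segmentation, Markov random fields and related problems*, J. ACM, 48(2001), pp. 686–701.

[11] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, arXiv:1603.09388, 2016.

[12] R. Kikuchi, *A theory of cooperative phenomena*, Phys. Rev., 81(1951), pp. 988–1003.

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20(1980), pp. 223–228.

[14] T. Robertson, F. T. Wright, and R. L. Dykstra, *Order Restricted Statistical Inference*, Wiley, Chichester, 1988.

[15] B. Simon, *Semiclassical analysis of low lying eigenvalues. I*, Ann. Inst. H. Poincaré Sect. A, 38(1983), pp. 295–308.

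[16] Q. F. Stout, *Unimodal regression via prefix isotonic regression*, Comput. Statist. Data Anal., 53(2008), pp. 289–297.
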